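\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[letterpaper,textwidth=6.5in,textheight=8.95in,centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dt}{\Delta t}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Qc}{Q_T^{\mathrm{cl}}}
\newcommand{\Isp}{I^{\mathrm{sp}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
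\newcommand{\negl}{\mathrm{negl}}

\title[Nearly Optimal Error Bounds for Boundary-Stopped Cubature Schemes]
{Nearly Optimal Error Bounds for Boundary-Stopped Positive Cubature Schemes
for Degenerate Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an error bound with optimal exponents for the boundary-stopped
cubature scheme of Xu and Yue for degenerate parabolic
Hamilton--Jacobi--Bellman equations with Dirichlet data. The data are
Lipschitz in space and $1/2$-H\"older in time, the control set is compact,
and we keep their barrier, compatibility, and mesh conditions. The barrier
and the boundary lifting are assumed to extend to the whole space, which is
automatic on Lipschitz domains. For small $\Delta t$ and $h^2/\Delta t$,
\[
\|u-u_h\|_\infty\le C\Bigl(\Delta t^{1/2}e^{c\sqrt{L\log L}}
+h\Delta t^{-1/2}\Bigr),\qquad L=\log(1/\Delta t).
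\]
The choice $\Delta t\asymp h$ gives the rate $h^{1/2-o(1)}$, in place of
$h^{1/7}$. The result holds in every dimension, for every fixed centrally
symmetric positive cubature of degree two, and without ellipticity. A linear
example shows that only the subpolynomial factor can be improved. The main
step is a bound for the fourth derivatives of a mollified subsolution in the
diffusion directions, integrated along an arbitrary controlled trajectory.
\end{abstract}

\maketitle

\section{Introduction}

The value function of a controlled diffusion solves a
Hamilton--Jacobi--Bellman (HJB) equation in the viscosity sense \cite{CIL}.
When the diffusion degenerates and the data are Lipschitz, this function is
in general only Lipschitz in space. Monotone schemes still converge
\cite{BS}, but their truncation error cannot be evaluated on the solution,
and the known rates lie far below the formal order.

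The standard remedy is to shake the coefficients and mollify, as proposed by
Krylov \cite{K00}. Barles and Jakobsen \cite{BJ} obtain the opposite
inequality for general monotone schemes through switching systems. For
difference schemes of a special structure, the rate $\dt^{1/4}+h^{1/2}$ is
due to Krylov \cite{K05} and, in domains, to Dong and Krylov \cite{DK}.
Picarelli, Reisinger, and Rotaetxe Arto \cite{PRR} carry the switching method
to bounded domains.

Semi-Lagrangian schemes \cite{CF,DJ} accommodate general diffusion matrices
by replacing the Gaussian increment with a cubature. In the whole space,
Debrabant and Jakobsen \cite{DJ} obtain order $1/4$ in time and $1/5$ in
space. The exponent $1/4$ also appears in \cite{JPR,K20,JM}. It results from
balancing a smoothing error $\varepsilon$ against the bound
$\dt\,\varepsilon^{-3}$ for the fourth-order Taylor term. Picarelli and
Reisinger \cite{PR} approach the exponent $1/2$ for one side of the error by
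using Gauss--Hermite rules of increasing degree. For Peng's central limit
theorem, Song \cite{Song} reaches $1/2$ up to a logarithm when the lower
variance is positive.

The closest work is that of Xu and Yue \cite{XY}. Their scheme stops each
cubature branch at the boundary and rebalances the weights, extending a
construction of Carlini, Picarelli, and Silva. They prove
\cite[Theorem~5.9]{XY}
\[
\|(u-u_h)^+\|_\infty\le C(\dt^{1/4}+h\dt^{-1/2}),\qquad
\|(u_h-u)^+\|_\infty\le C(\dt^{1/10}+h^{1/2}\dt^{-1/4}),
\]
which yields $O(h^{1/7})$. We analyze the same scheme. Our hypotheses are
theirs, except that the barrier and the lifting are taken to be defined on
the whole space (Remark~\ref{rem:ext}). Theorem~\ref{thm:main} bounds both
sides of the error by $C(\dt^{1/2-o(1)}+h\dt^{-1/2})$. Thus $\dt\asymp h$
gives every order below $1/2$. Proposition~\ref{prop:sharp} exhibits fixed
data and admissible meshes with error at least $c(\dt^{1/2}+h\dt^{-1/2})$.

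The improvement comes from estimating the Taylor remainder along trajectories
instead of in the maximum norm. The remainder involves fourth derivatives
only in the directions of the current diffusion. Theorem~\ref{thm:key} shows
that, along a nearly optimal trajectory, these have average size
$\varepsilon^{-1-o(1)}$ rather than $\varepsilon^{-3}$. To prove it, we
attach a nonnegative cost to Gaussian perturbations of the trajectory. The
difficulty is that the relevant Gaussians are thin and turn with the control,
so their densities are not dominated by that of a fixed, wider Gaussian. We
observe that, up to a negligible error, the cost is a holomorphic function of
the amplitude of an added wider perturbation. A density comparison that is
valid for positive amplitudes can then be extrapolated to amplitude zero.

Several ingredients are borrowed. Perturbing a diffusion by a rotation of the
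noise and a Girsanov drift goes back to Krylov's quasiderivatives
\cite{K04,Zhou}; see also the coupling by change of measure in \cite{ATW}.
The log-determinant bound is familiar from least-squares estimation
\cite{LW}. Markov's inequality is used in the manner of the polynomial
method, as for instance in \cite{CGTV}. The discrete estimates near the
lateral and terminal boundaries are taken from \cite{XY}.

Sections~\ref{sec:prelim} and~\ref{sec:scheme} state the problem, the scheme,
and the results we quote. Section~\ref{sec:key} proves the estimate along
trajectories, and Section~\ref{sec:rate} deduces the error bound.
Section~\ref{sec:sharp} gives the lower bound. The appendix contains a
martingale estimate.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting and assumptions}

Let $O\subset\R^N$ be a bounded domain, $Q_T=[0,T)\times O$, and
$\Qc=[0,T]\times\overline O$. For $z=(t,x)$ and $z'=(s,y)$, put
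\[
\varrho(z,z')=|x-y|+|t-s|^{1/2},\qquad d(z,z')=|x-y|^2+|t-s|.
\]
Matrices carry the Frobenius norm. A function $w$ belongs to $C^{2,\gamma}$
if $w$, $\partial_tw$, $Dw$, and $D^2w$ are bounded and $\gamma$-H\"older
with respect to $\varrho$. With $\sigma^a(t,x)\in\R^{N\times p}$, set
\[
F^a[\varphi]=\partial_t\varphi
+\tfrac12\tr\bigl(\sigma^a(\sigma^a)^\top D^2\varphi\bigr)
+\mu^a\cdot D\varphi-r^a\varphi+f^a .
\]
We consider
\begin{equation}\label{eq:hjb}
\inf_{a\in A}F^a[u]=0\ \text{ in }Q_T,\qquad
u=u_\partial\ \text{ on }[0,T)\times\partial O,\qquad u(T,\cdot)=\Psi .
\end{equation}
Solutions are continuous viscosity solutions that attain the data pointwise.
Test functions touching from above satisfy $\inf_aF^a\ge0$, and those
touching from below satisfy $\inf_aF^a\le0$.

\begin{assumption}\label{ass}
The set $A$ is a nonempty compact metric space. The coefficients
$\sigma,\mu,r,f$ are bounded, continuous in $a$, and $\varrho$-Lipschitz on
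$\Qc$ uniformly in $a$, and $r\ge0$. The datum $\Psi$ is Lipschitz. There are
$\gamma\in(0,1]$ and $G,\zeta\in C^{2,\gamma}(\R^{1+N})$ such that:
\begin{enumerate}[label=\textup{(Q\arabic*)}]
\item $G=u_\partial$ and $\zeta=0$ on $[0,T]\times\partial O$, and
$\zeta>0$ in $Q_T$;
\item $F^a[\zeta]-f^a\le-\beta<0$ on $[0,T]\times O$ for all $a\in A$;
\item $|\Psi-G(T,\cdot)|\le C\zeta(T,\cdot)$ on $\overline O$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ext}
These are Assumptions 2.1 and 5.1 of \cite{XY}, with the normalization
$r\ge0$ made there. The one difference is that $G$ and $\zeta$ are given in
\cite{XY} on $\Qc$ only. If $O$ is Lipschitz, Stein's extension operator
\cite{Stein} and reflection in time extend them to $\R^{1+N}$, so the
hypotheses coincide.
\end{remark}

\subsection{Spatial discretization and interpolation}

Let $O_h$ be a polyhedron triangulated by simplices of diameter at most $h$,
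with vertex set $G_h=\{x_i\}$ and $P_1$ basis $\{\psi_i\}$. We use the mesh
conditions of \cite{XY}, with constants independent of $h$.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item The vertices on $\partial O_h$ are those on $\partial O$, and the
others lie in $O$.
\item No simplex has two faces in $\partial O_h$.
\item The triangulation is conforming and its simplices are nondegenerate.
\item The Hausdorff distance between $\partial O$ and $\partial O_h$ is at
most $Ch^2$. A map $p_h:\overline O\to\overline O_h$ fixes the vertices and
satisfies $|p_h(x)-x|\le Ch^2$. If the scheme interpolates at $x$ and
$\psi_i(p_h(x))>0$, then $|x_i-x|\le Ch$ and $[x,x_i)\subset O$.
\end{enumerate}
The interpolant is $\Isp[\Phi](x)=\sum_i\psi_i(p_h(x))\Phi(x_i)$. Wherever it
is used, Taylor's formula gives
\begin{equation}\label{eq:interp}
|\Isp[\varphi]-\varphi|\le
Ch^2\bigl(\|D\varphi\|_\infty+\|D^2\varphi\|_\infty\bigr).
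\end{equation}
We take $T/\dt$ to be an integer, put $t_n=n\dt$, and denote the space--time
grid by $G_{h,\dt}$.

\section{The stopped cubature scheme}\label{sec:scheme}

Fix finitely many nonzero $\eta_j\in\R^p$ and masses $\rho_j>0$ with
$\sum_j\rho_j=1$ and $\sum_j\rho_j\eta_j\eta_j^\top=\Id$. Let $Z$ take the
values $\pm\eta_j$ with probabilities $\rho_j/2$. Freeze the coefficients at
$(t_n,x_i,a)$, where $x_i\in O$. The branch
$s\mapsto x_i+s^2\mu\pm s\sigma\eta_j$ is followed up to $s_j^\pm$, the
smaller of $\sqrt{\dt}$ and the first $s$ at which it meets $\partial O$. Its
continuation value $C_j^\pm[\Phi]$ is the Dirichlet datum at the contact
point and at time $t_n+(s_j^\pm)^2$ if there is a contact. Otherwise it is
$\Isp[\Phi]$ at the endpoint. Define
\[
S_{n,i}^a[\Phi]=\sum_{j,\pm}\omega_j^\pm
\Bigl(\frac{C_j^\pm[\Phi]}{1+r(s_j^\pm)^2}+f(s_j^\pm)^2\Bigr),\qquad
\omega_j^\pm=\frac{\rho_j}{s_j^\pm(s_j^++s_j^-)}
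\Bigl(\sum_k\frac{\rho_k}{s_k^+s_k^-}\Bigr)^{-1}.
\]
The numerical solution equals the data at terminal and boundary nodes, and
elsewhere
\begin{equation}\label{eq:scheme}
u_{h,i}^n=\inf_{a\in A}S_{n,i}^a[u_h^{n+1}].
\end{equation}
There is a constant $B_0$ such that no branch is stopped when
$\dist(x_i,\partial O)>B_0\sqrt{\dt}$. At such a node,
\begin{equation}\label{eq:row}
S_{n,i}^a[\Phi]=
\frac{\E\,\Isp[\Phi](x_i+\dt\,\mu+\sqrt{\dt}\,\sigma Z)}{1+r\dt}+f\dt .
\end{equation}

We quote the following facts. Part (a) comes from \cite[Section~3]{PRR}; see
\cite[Lemma~5.4]{XY}. Parts (b) and (c) are \cite[Proposition~5.6]{XY},
together with its proof, and \cite[Lemma~B.2]{XY}.

\begin{proposition}\label{prop:known}
Under Assumption~\ref{ass} and \textup{(G1)--(G4)}, let $\dt$ and $h^2/\dt$
be sufficiently small.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Problem \eqref{eq:hjb} has a unique solution $u$, which is
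$\varrho$-Lipschitz.
\item For a fixed constant $K_{\rm bar}$, the functions
$\Phi_\pm=G\pm K_{\rm bar}\zeta$ satisfy $F^a[\Phi_-]\ge2$ on $\Qc$,
$\Phi_-\le u\le\Phi_+$, and $\Phi_-\le u_h\le\Phi_+$.
\item $|u_{h,i}^n-\Psi(x_i)|\le C\sqrt{T-t_n}$.
\end{enumerate}
\end{proposition}

In particular, $u-\Phi_-$ and $u_h-\Phi_-$ are at most
$C\dist(x,\partial O)$, and on the grid
\begin{equation}\label{eq:bdry}
|u-u_h|\le C\min\{\dist(x,\partial O),\sqrt{T-t}\}.
\end{equation}

\section{Fourth derivatives along controlled diffusions}\label{sec:key}

This section does not involve the scheme, and its notation is local. Let
$\alpha\mapsto(\sigma^\alpha,\mu^\alpha)\in\R^{N\times p}\times\R^N$ be
continuous on a compact metric space $\mathcal A$, with
$|\sigma^\alpha|\le1$. Consider the constant-coefficient operators
\begin{equation}\label{eq:L}
\cL^\alpha=\partial_t
+\tfrac12\tr\bigl(\sigma^\alpha(\sigma^\alpha)^\top D^2\bigr)
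+\mu^\alpha\cdot D .
\end{equation}
Let $0<S\le e^L$. Let $V$ be smooth on $[0,S+1]\times\R^N$ with bounded
derivatives. Suppose that $\cL^\alpha V=g^\alpha-f^\alpha$, where $g$ and $f$
are jointly continuous and
\begin{gather}
0\le g^\alpha\le C_0,\qquad
|\partial_tg^\alpha|+\sum_{k=1}^4|D^kg^\alpha|\le C_0g^\alpha,
\label{eq:H1}\\
e^{-L}|V|+\sum_{k=1}^4|D^kV|+|f^\alpha|+|Df^\alpha|
+(1+S)\sum_{k=2}^4|D^kf^\alpha|\le C_0 .\label{eq:H2}
\end{gather}
Put
\[
\mathcal N^\alpha V(t,x)=\sup\bigl\{|(\sigma^\alpha\xi\cdot D)^4
V(t+t',x+x')|:\ |\xi|\le1,\ 0\le t'\le1,\ |x'|\le1\bigr\}.
\]
On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$
with a Wiener process $W$, let $\alpha_t$ be progressively measurable. Let
$dX_t=\mu^{\alpha_t}dt+\sigma^{\alpha_t}dW_t$ with $X_0$ being
$\mathcal F_0$-measurable, and let $\vartheta\le S$ be a stopping time.

\begin{theorem}[Estimate along trajectories]\label{thm:key}
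There are $C$ and $L_0$, depending only on $N$ and $C_0$, such that for
$L\ge L_0$,
\[
\E\int_0^\vartheta\mathcal N^{\alpha_t}V(t,X_t)\,dt\le
e^{C\sqrt{L\log L}}\Bigl(1+\E\int_0^\vartheta g^{\alpha_t}(t,X_t)\,dt\Bigr).
\]
\end{theorem}

Write $\sigma_t=1_{t<\vartheta}\sigma^{\alpha_t}$ and
$a_t=\sigma_t\sigma_t^\top$, and set
\[
M=\bigl\lceil e^{\sqrt{L\log L}}\bigr\rceil,\qquad
J=\bigl\lceil\sqrt{L/\log L}\,\bigr\rceil,\qquad K=7NL^2 .
\]
Then $e^L\le M^J\le e^{CL}$ and $K^J\le e^{C\sqrt{L\log L}}$. A quantity is
\emph{negligible}, written $\negl$, if it is $O(e^{-cL^2})$ for some fixed
$c>0$. An event is negligible if its probability is. Multiplication by
$e^{CL}$ preserves negligibility. We always assume that $L$ is large.

\subsection{Covariances adapted to the control}

For $0\le j\le J$, divide $[0,S)$ into $M^{J-j}$ equal half-open intervals,
the \emph{windows} of level $j$. A window of level $j\ge1$ has $M$ children,
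and a window of level $0$ has length at most one. The function
$\chi(b)=\min\{1,(b-1)^+\}$ satisfies
\begin{equation}\label{eq:chi}
\chi(b)\le b\chi(b),\qquad b\le b\chi(b)+2\qquad(b\ge0).
\end{equation}
Fix $\rho\ge1$; no constant below depends on it. For a window $I$ of level
$j$, solve on $\overline I$
\[
\dot\Lambda_I=\chi_Ia,\qquad
\chi_I=\chi\bigl(\rho\tr(a\Lambda_I^{-1})\bigr),\qquad
\Lambda_I(\inf I)=\eta_j\Id,\qquad \eta_j=M^je^{-L^2}.
\]
Thus $\Lambda_I$ accumulates a diffusion direction only until it has
collected variance of order $\rho$ in that direction.

For $\inf I\le t<S$, let $I(t)$ be the smallest window containing $I$ and
$t$. Define the feedback matrix
\[
G^I_t=\chi_{I'}(t)\,\Lambda_{I(t)}(t)^{-1},
\]
where $I'$ is the child of $I(t)$ containing $t$. Put $G_t^I=0$ if $I(t)$ has
level zero or if $t\ge S$. Let $\Gamma_I$ vanish before $I$, equal
$\Lambda_I$ on $\overline I$, and solve
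$\dot\Gamma_I=-aG^I\Gamma_I-\Gamma_IG^Ia$ on $[\sup I,S+1]$. It is positive
definite from time $\inf I$ on.

\begin{lemma}\label{lem:cov}
Let $I$ be a window.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\int_I\chi_I\le2NL^2\rho$.
\item If $0\le\psi\le1$ and $\int_I\psi\le2NL^2\rho$, then
$\int_I\psi\tr(a\Lambda_I^{-1})\le6NL^2$.
\item If $I'\subset I$ is a window, then $\Lambda_{I'}\le K\Lambda_I$ on
$\overline{I'}$.
\item The sum over the children of $I$ satisfies
$\sum_{I'}\Gamma_{I'}\le K^2\Gamma_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integral $\int_I\chi_I\tr(a\Lambda_I^{-1})$ is the increment of
$\log\det\Lambda_I$, so it is at most $2NL^2$. Together with \eqref{eq:chi},
this gives (a) and (b). Since $\Lambda_I$ is nondecreasing,
\[
\tr(\Lambda_{I'}\Lambda_I^{-1})\le
N+\int_{I'}\chi_{I'}\tr(a\Lambda_I^{-1})\le K,
\]
which gives (c).

After $\sup I$, all matrices in (d) are transported by the same linear flow.
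It is therefore enough to consider $t\in\overline I$. Let $\chi'$ equal
$\chi_{I'}$ on each child, let $P=\Lambda_I^{-1}$, and let $E_{t,v}$ be the
evolution matrix of $\dot y=-\chi'aPy$. From
\[
\partial_v\bigl(E_{t,v}\Lambda_I(v)E_{t,v}^\top\bigr)
=E_{t,v}\bigl(\dot\Lambda_I+2\chi'a\bigr)(v)E_{t,v}^\top
\]
we obtain
\begin{equation}\label{eq:gram}
E_{t,v}\Lambda_I(v)E_{t,v}^\top\le\Lambda_I(t),\qquad
\int_{\inf I}^t\chi'_vE_{t,v}a_vE_{t,v}^\top\,dv\le\tfrac12\Lambda_I(t).
\end{equation}
If a child $I'$ ends at $e$ and $s\in I'$, then
\[
\sigma_s=E_{e,s}\sigma_s
+\int_s^e\chi'_vE_{e,v}\sigma_v\,(\sigma_v^\top P_v\sigma_s)\,dv,\qquad
|\sigma_v^\top P_v\sigma_s|^2\le\tr(a_vP_v)\tr(a_sP_s).
\]
Multiply on the left by a row vector and take the norm in
$L^2(I',\chi'_s\,ds)$. Cauchy--Schwarz and (b) give
\[
\int_{I'}\chi'_sa_s\,ds\le
(1+K)^2\int_{I'}\chi'_vE_{e,v}a_vE_{e,v}^\top\,dv .
\]
Also $\eta_{j-1}\Id\le\Lambda_I(e)/M$, where $j$ is the level of $I$. By
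\eqref{eq:gram}, the children completed by time $t$ contribute at most
$(\frac12(1+K)^2+1)\Lambda_I(t)$ in total. The current child contributes at
most $K\Lambda_I(t)$. Since $K\ge7$, this proves (d).
\end{proof}

The point of (d) is that the number $M$ of children does not appear.

\subsection{Perturbations of the trajectory}

A \emph{pattern} $\mathsf p=(I,\psi,e,\eta)$ consists of a window $I$ of some
level $j$, a stopping time $e\in[\inf I,S]$, a number $\eta\in\{0,\eta_j\}$,
and a progressively measurable process $\psi$ such that
\[
0\le\psi\le1_{[\inf I,e)},\qquad\int\psi\le2NL^2\rho .
\]
It is \emph{subordinate} to a window $\hat I$ if $I\subset\hat I$ and
$e\le\sup\hat I$. The canonical pattern of $I$ is
$\mathsf c_I=(I,\chi_I1_I,\sup I,\eta_j)$. We write $\mathsf 0$ for a pattern
with $\psi=0$ and $\eta=0$.

Take two patterns $\mathsf p_i=(I_i,\psi_i,e_i,\eta^i)$ and two amplitudes
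\[
0\le\tau_1,\tau_2\le\bar\tau:=M^{-1}K^{-J-3}.
\]
Enlarge the probability space by Wiener processes $B^1,B^2$ and standard
Gaussian vectors $\xi^1,\xi^2$, independent of each other and of
$\mathcal F$. Put
\[
c_0=1,\qquad c_1=(1-\tau_1^2\psi_1)^{1/2},\qquad
c_2=(1-\tau_1^2\psi_1-\tau_2^2\psi_2)^{1/2}.
\]
Let $y^i$ vanish before $\inf I_i$, start there from
$\tau_i\sqrt{\eta^i}\,\xi^i$, and solve, up to time $S+1$,
\begin{equation}\label{eq:y}
dy^i=\sigma\bigl[(c_i-c_{i-1})\,dW+\tau_i\sqrt{\psi_i}\,dB^i-\theta^i\,dt\bigr],
\qquad\theta^i=1_{t\ge e_i}\,\sigma^\top G^{I_i}y^i .
\end{equation}
Put $y=y^1+y^2$. Let $R$ be the terminal value of the stochastic exponential
of $\int c_2^{-1}(\theta^1+\theta^2)\cdot dW$. The proof of the next lemma
verifies Novikov's condition. Since
$c_2^2+\tau_1^2\psi_1+\tau_2^2\psi_2=1$, Girsanov's theorem shows that,
\emph{under $R\,\mathbb P$, the process $X+y$ has drift $\mu^{\alpha_t}$ and
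covariance rate $a_t$ up to time $\vartheta$}, apart from the two initial
jumps.

Conditionally on $\mathcal F$, the vectors $y_t^1$ and $y_t^2$ are
independent and Gaussian. The mean $m^i$ solves \eqref{eq:y} without $B^i$
and $\xi^i$. The covariance is $\tau_i^2\Sigma_{\mathsf p_i}$, where
\[
\dot\Sigma_{\mathsf p}=\psi a-1_{t\ge e}
(aG^I\Sigma_{\mathsf p}+\Sigma_{\mathsf p}G^Ia),\qquad
\Sigma_{\mathsf p}(\inf I)=\eta\Id .
\]
In particular, $\Sigma_{\mathsf c_I}=\Gamma_I$.

\begin{lemma}\label{lem:size}
Let $\tau=\max\{\tau_1,|\tau_2|\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E|R|^4\le C$ and $\E\sup_t|y_t|^8\le e^{CL}$. Both bounds also hold
for complex $\tau_2$ with $|\tau_2|\le\bar\tau$, if scalar products in the
definitions are extended bilinearly.
\item Outside a negligible event, $|R-1|\le1/M$.
\item If $\mathsf p_i$ is subordinate to $I$, then
$\Sigma_{\mathsf p_i}\le2K^{J+2}\Gamma_I$. Moreover, outside negligible
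events, $|\Gamma_I^{-1/2}m^i|\le\tau/M$ and $|\Gamma_I^{-1/2}y^i|\le1$ at all
times $t\ge\inf I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j(t)$ be the level of $I_i(t)$ and
$P_t=K^{-j(t)}\Lambda_{I_i(t)}(t)^{-1}$, kept constant after $S$. By
Lemma~\ref{lem:cov}(c), $P$ is nonincreasing. The feedback in \eqref{eq:y} is
$\theta^i=\lambda\sigma^\top Py^i$ with $0\le\lambda\le K^J$. By
Lemma~\ref{lem:cov}(b),
\[
\int\psi_i\tr(aP)\le6NL^2\sum_{j\ge0}K^{-j}\le K,\qquad\eta^iP\le\Id .
\]
The equation for $\Sigma_{\mathsf p_i}$ then gives
$\tr(P\Sigma_{\mathsf p_i})\le2K$. We have
$|c_i-c_{i-1}|\le\tau^2\psi_i$. Lemma~\ref{lem:energy}, applied with
$q=2K\tau^2$ to the real and imaginary parts of $y^i$, yields
\begin{equation}\label{eq:tail}
\mathbb P\Bigl(\sup_t|P^{1/2}y^i|^2+K^{-J}\int|\theta^i|^2>CK\tau^2b\Bigr)
\le Ce^{-b}\qquad(b>0).
\end{equation}
The same bound holds for $\sup_t|P^{1/2}m^i|^2$, with $\tau^4$ in place of
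$\tau^2$.

Since $K^{J+1}\bar\tau^2\to0$, every fixed exponential moment of
$\int|\theta^i|^2$ is bounded for large $L$. This gives Novikov's condition
and, by Cauchy--Schwarz, the bound on $\E|R|^4$. The bound on $y$ follows
from $P\ge K^{-J}(1+S)^{-1}\Id$.

Now take $b=L^2$. The exponential martingale inequality gives
$|\log R|\le C\tau K^{(J+3)/2}$ outside a negligible event, which proves (b).
If $\mathsf p_i$ is subordinate to $I$, then $\Lambda_I^{-1}\le K^{J+1}P$ on
$I\cap[\inf I_i,S)$, so (c) holds on $I$. After $\sup I$, the objects
$y^i,m^i,\Sigma_{\mathsf p_i},\Gamma_I$ are transported by one invertible
linear flow, which preserves (c).
\end{proof}

\subsection{The cost of a perturbation}

Define
\[
(\ell_t(y),\bar g_t)=
\begin{cases}
\bigl(\cL^{\alpha_t}V(t,X_t+y),\ g^{\alpha_t}(t,X_t)+(1+S)^{-1}\bigr),
 &t<\vartheta,\\
(0,0),&\vartheta\le t<S,\\
\bigl(-V(\vartheta,X_\vartheta+y),\ 1\bigr),&S\le t\le S+1,
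\end{cases}
\]
and
\[
H_t(y)=\ell_t(y)-\ell_t(0)-D\ell_t(0)\cdot y+C_1\bar g_t\,y\cdot y,\qquad
\cB=\E\int_0^{S+1}\bar g_t\,dt .
\]
Thus $1\le\cB\le2+\E\int_0^\vartheta g^{\alpha_t}(t,X_t)\,dt$. If $C_1$ is
large enough, then
\begin{equation}\label{eq:H}
0\le H_t(y)\le C|y|^2,\qquad
g^{\alpha_t}(t,X_t+y)\le H_t(y)+C\bar g_t\quad\text{for }t<\vartheta .
\end{equation}
Indeed, the terms coming from $f$ and $V$ are controlled by \eqref{eq:H2}.
For $g$ and $|y|\le1$, use Taylor's formula and the fact that, by
\eqref{eq:H1}, the values of $g$ on a unit ball are comparable. For
$|y|\ge1$, the subtracted affine part of $g$ is at most $C\bar g_t|y|^2$.

The cost of the perturbation \eqref{eq:y} is
\[
\cJ(\mathsf p_1,\tau_1;\mathsf p_2,\tau_2)=\E[R\,\cH],\qquad
\cH=\int_0^{S+1}H_t(y_t)\,dt\ge0 .
\]
We write $\cJ(\mathsf p,\tau)$ when only one component is present. Apply
It\^o's formula to $V(t,X_t+y_t)$ under $R\,\mathbb P$. The initial jumps are
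negligible, so
\begin{equation}\label{eq:identity}
\cJ=-\E V(0,X_0)+\E\Bigl[R\int_0^{S+1}
\bigl(C_1\bar g_t\,y_t\cdot y_t-\ell_t(0)-D\ell_t(0)\cdot y_t\bigr)dt\Bigr]
+\negl .
\end{equation}
The integrand is now a polynomial in $y_t$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\varphi(\tau)$ be a sum or an integral of functions
$\tau\mapsto\cJ(\mathsf p,\tau_1;\mathsf c_I,\tau)$, with signed weights of
total variation at most $e^{CL}$. If $0<b\le\bar\tau/2$, then
\[
|\varphi(0)|\le2\sup\bigl\{|\varphi(\tau)|:\ b/(8L^4)\le\tau\le b/2\bigr\}
+\negl .
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:y} is linear, and its coefficients are holomorphic in
$\tau_2$. Hence $y$ and $\log R$ are holomorphic with values in every $L^q$,
$q<\infty$. By Lemma~\ref{lem:size}(a), the explicit terms in
\eqref{eq:identity} are holomorphic in $|\tau_2|<\bar\tau$ and bounded there
by $e^{CL}$. Cauchy's estimates show that, on $[0,b/2]$, the function
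$\varphi$ is negligibly close to a real polynomial $\Pi$ of degree at most
$L^2$. Markov's inequality gives $\max|\Pi'|\le4L^4b^{-1}\max|\Pi|$ on this
interval. The oscillation of $\Pi$ on $[0,b/(8L^4)]$ is therefore at most
$\frac12\max|\Pi|$, and the claim follows.
\end{proof}

For positive amplitudes, costs can be compared through densities. For
$t\ge\inf I$, let $n_{\tau,t}$ be the centered Gaussian density with
covariance $\tau^2\Gamma_I(t)$, and set
\[
\mathcal G_I(\tau)=\int_{\inf I}^{S+1}\!\int_{\R^N}H_t\,n_{\tau,t}\,dy\,dt,
\qquad F_I(\tau)=\E\,\mathcal G_I(\tau).
\]
Since $H_t\ge0$,
\begin{equation}\label{eq:mono}
F_I(\tau)\le(\tau'/\tau)^NF_I(\tau')\qquad(\tau\le\tau').
\end{equation}
Consider a perturbation $(\mathsf p,\tau_1;\mathsf c_I,\tau)$ in which
$\mathsf p$ is subordinate to $I$, $\tau_1\le\tau$, and
$\tau_1^2\Sigma_{\mathsf p}\le\tau^2\Gamma_I$. Outside a negligible event in
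$\mathcal F$, the conditional density $n_t$ of $y_t$ satisfies
\begin{equation}\label{eq:gauss}
|n_t-n_{\tau,t}|\le C\Bigl(\frac1M+\frac{\tau_1^2}{\tau^2}
\tr(\Sigma_{\mathsf p}\Gamma_I^{-1})\Bigr)n_{2\tau,t},\qquad
C^{-1}n_{\tau/2,t}\le n_t\le Cn_{2\tau,t}.
\end{equation}
To see this, change variables so that $\tau^2\Gamma_I=\Id$. The law of $y_t$
becomes $N(m,\Id+\Sigma)$, with $0\le\Sigma\le\Id$ and $|m|\le2/M$ by
Lemma~\ref{lem:size}(c). The two-sided bound is then immediate. The first
bound follows by differentiating the density of
$N(\lambda m,\Id+\lambda\Sigma)$ in $\lambda\in[0,1]$.

By \eqref{eq:H} and Lemma~\ref{lem:size}(a), negligible events contribute
negligibly to all these expectations. Lemma~\ref{lem:size}(b) thus gives, for
every event $\Omega'$,
\begin{equation}\label{eq:dropR}
\bigl|\E[1_{\Omega'}(R-1)\cH]\bigr|\le M^{-1}\E[1_{\Omega'}\cH]+\negl .
\end{equation}

Put $b_j=\frac12\bar\tau K^{4(j-J)}$ and $\tau_*=b_0K^{-J-4}$.

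\begin{proposition}[Canonical perturbations]\label{prop:cloud}
For $0\le j\le J$,
\[
\sum_{I\text{ of level }j}F_I(b_j)\le L^{CJ}\rho\,\cB .
\]
\end{proposition}

\begin{proof}
\emph{The top window.} For $I=[0,S)$ and the perturbation
$(\mathsf c_I,2b_J)$, there is no feedback, $R=1$, and $y$ is a martingale.
The terms of order zero in \eqref{eq:identity} cancel by It\^o's formula. The
product rule for $DV(t,X_t)\cdot y_t$ gives
\[
-\E\int_0^{S+1}D\ell_t(0)\cdot y_t\,dt
=\E\int_0^\vartheta\Bigl(\sqrt{1-4b_J^2\chi_I}-1\Bigr)\tr(aD^2V)\,dt
\le CL^2\rho .
\]
Outside a negligible event, $|y_t|^2\le\tr\Gamma_I(t)\le CL^2\rho$. Hence
$\cJ(\mathsf c_I,2b_J)\le CL^2\rho\cB$. For any window, \eqref{eq:gauss} and
\eqref{eq:dropR} give
\begin{equation}\label{eq:lower}
F_I(\tau/2)\le C\cJ(\mathsf c_I,\tau)+\negl .
\end{equation}
This proves the case $j=J$.

\emph{From a window to its children.} Let $I$ have level $j\ge1$, and sum
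over its children:
\[
\varphi(\tau)=\sum_{I'}\bigl[\cJ(\mathsf c_{I'},2b_{j-1};\mathsf c_I,\tau)
-\cJ(\mathsf 0,0;\mathsf c_I,\tau)\bigr].
\]
If $b_j/(8L^4)\le\tau\le b_j/2$, then $2b_{j-1}K\le\tau$. By
Lemma~\ref{lem:cov}(d),
\[
\sum_{I'}(2b_{j-1})^2\Gamma_{I'}\le\tau^2\Gamma_I .
\]
Compare each of the $2M$ costs with $F_I(\tau)$, using \eqref{eq:gauss} and
\eqref{eq:dropR}. The terms $1/M$ add up to a constant, and the trace terms
add up to at most $N$. With \eqref{eq:mono}, we get
\[
|\varphi(\tau)|\le CF_I(2\tau)+\negl\le CL^{4N}F_I(b_j)+\negl .
\]
On the other hand, $\varphi(0)=\sum_{I'}\cJ(\mathsf c_{I'},2b_{j-1})$.
Lemma~\ref{lem:extra} and \eqref{eq:lower} give
\[
\sum_{I'}F_{I'}(b_{j-1})\le CL^{4N}F_I(b_j)+\negl .
\]
Sum over $I$ and iterate. There are at most $e^{CL}$ windows, so the
negligible terms are absorbed by $\rho\cB\ge1$.
\end{proof}

\begin{proposition}[Sparse families]\label{prop:sparse}
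For $s\in[0,S)$, let $I_j^s$ be the window of level $j$ containing $s$. Let
$\mathsf p^s=(I_0^s,\psi^s,e^s,0)$ be a jointly measurable family of patterns
such that, almost surely, the set $\{s:s\le t<e^s\}$ has measure at most
$\rho$ for every $t$. Then
\[
\int_0^S\cJ(\mathsf p^s,\tau_*)\,ds\le ML^{CJ}\rho^2\cB .
\]
\end{proposition}

\begin{proof}
Let $\mathsf p^{s,j}$ be obtained by replacing $e^s$ with
$e^s\wedge\sup I_j^s$ and cutting off $\psi^s$ there. Put
$\mathsf p^{s,-1}=\mathsf 0$, and note that $\mathsf p^{s,J}=\mathsf p^s$.
The patterns $\mathsf p^{s,j}$ and $\mathsf p^{s,j-1}$ are subordinate to
$I_j^s$. They coincide outside the event
$\Omega_{s,j}=\{e^s>\sup I_{j-1}^s\}\in\mathcal F$, where
$\Omega_{s,0}=\Omega$. By locality of stochastic integrals, so do the
corresponding $y$ and $R$.

Fix a window $I$ of level $j$. The hypothesis, used at the right endpoint of
each child, gives $\int_I1_{\Omega_{s,j}}\,ds\le M\rho$. For $j=0$ this holds
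because $|I|\le1$. Set
\[
\varphi(\tau)=\int_I\bigl[\cJ(\mathsf p^{s,j},\tau_*;\mathsf c_I,\tau)
-\cJ(\mathsf p^{s,j-1},\tau_*;\mathsf c_I,\tau)\bigr]ds .
\]
For $b_j/(8L^4)\le\tau\le b_j/2$, we have $2K^{J+2}\tau_*^2\le\tau^2$, so
\eqref{eq:gauss} applies by Lemma~\ref{lem:size}(c). Therefore
\[
|\varphi(\tau)|\le
C\int_I\E\bigl[1_{\Omega_{s,j}}\mathcal G_I(2\tau)\bigr]ds+\negl
\le CM\rho L^{4N}F_I(b_j)+\negl .
\]
Lemma~\ref{lem:extra} extends this bound to $\tau=0$. The sum of the values
$\varphi(0)$ over all windows telescopes to the integral in the statement,
and Proposition~\ref{prop:cloud} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

For each time $s$, we construct a perturbation that spreads in the directions
of $\sigma_s$ and uses little variance otherwise. Put $l=2NL$ and
$\kappa=2l^2$. If $a_s\ne0$, solve for $t\ge s$
\[
\dot\Theta_s=\psi^sa,\qquad\Theta_s(s)=\Id,\qquad
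w_s(t)=\tr\bigl(a_s\Theta_s(t)^{-1}\bigr),\qquad
\psi_t^s=\chi\Bigl(\frac{\kappa\tr(a_t\Theta_s(t)^{-1})}{w_s(t)}\Bigr).
\]
Set $\psi^s_t=0$ for $t<s$. If $a_s=0$, put $\psi^s=w_s=0$. The function
$w_s\le1$ is nonincreasing, and
$\int\psi^s\tr(a\Theta_s^{-1})=\log\det\Theta_s(S)\le l$.

\smallskip\noindent\emph{A pathwise bound.} We claim that
\begin{equation}\label{eq:count}
\bar w:=\sup_{t\le S}\int_0^tw_s(t)\,ds\le CL^3 .
\end{equation}
Fix $t$ and $b>0$. Let $U=\{s\le t:w_s(t)>b\}$ and
$\Xi_s=\Id+\int_{U\cap[s,t]}a_v\,dv$. For $s\in U$, \eqref{eq:chi} gives
\[
\lambda_s:=\tr\bigl(\Xi_s\Theta_s(t)^{-1}\bigr)\le
N+\int_{U\cap[s,t]}\tr\bigl(a_v\Theta_s(v)^{-1}\bigr)dv
\le2l+\frac2\kappa\int_{U\cap[s,t]}w_s(v)\,dv .
\]
Hence $\int_U\lambda_s\,ds\le2|U|(l+\bar w/\kappa)$. Moreover,
$w_s(t)\le\lambda_s\tr(a_s\Xi_s^{-1})$ and
$\int_U\tr(a_s\Xi_s^{-1})\,ds=\log\det\Xi_0\le l$. By Cauchy--Schwarz,
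\[
b|U|^2\le\Bigl(\int_U\sqrt{w_s(t)}\,ds\Bigr)^2\le2l|U|(l+\bar w/\kappa).
\]
Integrate the resulting bound for $|U|$ over $e^{-L}\le b\le1$, and use
$|U|\le e^L$ for smaller $b$. This gives $\bar w\le1+l^2(l+\bar w/\kappa)$.
As $\bar w\le S<\infty$, \eqref{eq:count} follows.

\smallskip\noindent\emph{Representation of the fourth derivative.} Let
\[
y_t^s=\int_s^t\sigma_v\Bigl[\bigl(\sqrt{1-\tau_*^2\psi_v^s}-1\bigr)dW_v
+\tau_*\sqrt{\psi_v^s}\,dB^1_v\Bigr].
\]
Under $\mathbb P$, the process $X+y^s$ has the same drift and covariance rate
as $X$. Fix $\xi,t',x'$ as in the definition of $\mathcal N^\alpha$, and
write $\partial=\sigma_s\xi\cdot D$ and $Y_t=X_t+x'+y_t^s$. On
$\{s<\vartheta\}$, It\^o's formula gives
\begin{equation}\label{eq:duhamel}
\partial^4V(s+t',X_s+x')=\E\Bigl[\partial^4V(\vartheta+t',Y_\vartheta)
-\int_s^\vartheta\partial^4(g^{\alpha_t}-f^{\alpha_t})(t+t',Y_t)\,dt
\Bigm|\mathcal F_s\Bigr].
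\end{equation}
Given $\mathcal F$, the vector $Y_t$ is Gaussian with covariance
$\tau_*^2(\Theta-\Id)$, where $\Theta=\Theta_s(t)$. Split
\[
\sigma_s\xi=\nu+(\Theta-\Id)\nu,\qquad\nu=\Theta^{-1}\sigma_s\xi,\qquad
|\nu|^2+\nu^\top(\Theta-\Id)\nu\le w_s(t).
\]
Keep the derivatives along $\nu$, and remove those along $(\Theta-\Id)\nu$ by
Gaussian integration by parts. For $k\le4$, this gives
\[
\bigl|\E[\partial^k\varphi(Y_t)\mid\mathcal F]\bigr|\le
C\tau_*^{-k}w_s(t)^{k/2}\,
\E\Bigl[(1+|Z'|^k)\sum_{i\le k}|D^i\varphi(Y_t)|\Bigm|\mathcal F\Bigr],
\]
with $Z'$ conditionally standard normal.

Apply this with $k=2$ to $\partial^2V$ and $\partial^2f$, and with $k=4$ to
$g$. In the last case, the event $|Z'|>L$ contributes negligibly, and
\eqref{eq:H1} removes both the derivatives and the shift $(t',x')$. The
resulting bound for \eqref{eq:duhamel} does not depend on $\xi,t',x'$. Take
the supremum over a countable dense set of these parameters, integrate in
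$s$, and use \eqref{eq:H2} and \eqref{eq:count}. We obtain
\begin{equation}\label{eq:reduced}
\E\int_0^\vartheta\mathcal N^{\alpha_s}V(s,X_s)\,ds\le
C\tau_*^{-4}L^4\Bigl(1+\E\int_0^\vartheta\!\!\int_s^\vartheta
w_s(t)^2g^{\alpha_t}(t,X_t+y_t^s)\,dt\,ds\Bigr).
\end{equation}

\smallskip\noindent\emph{Summation over scales.} The region $w_s(t)\le e^{-L}$
contributes at most $C_0$ to the last expectation. Elsewhere use
\eqref{eq:H}. By \eqref{eq:count}, the term $C\bar g_t$ contributes at most
$CL^3\cB$. For $2\le2^k\le2e^L$, let
$e_k^s=\inf\{t\ge s:w_s(t)\le2^{-k}\}\wedge S$. What remains is at most
\begin{equation}\label{eq:dyadic}
4\sum_k4^{-k}\int_0^S\E\int_s^{e_k^s}H_t(y_t^s)\,dt\,ds .
\end{equation}
By \eqref{eq:chi}, $\int_s^{e_k^s}\psi^s\le\kappa l2^k$. By
\eqref{eq:count}, the set $\{s:s\le t<e_k^s\}$ has measure at most
$CL^32^k$. Thus Proposition~\ref{prop:sparse} applies with $\rho=CL^32^k$ to
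the patterns $(I_0^s,\psi^s1_{t<e_k^s},e_k^s,0)$. Their perturbations
coincide with $y^s$ up to time $e_k^s$. By \eqref{eq:dropR}, each of the
$O(L)$ terms of \eqref{eq:dyadic} is at most $ML^{CJ}\cB$.

Finally, $\tau_*^{-1}\le ML^{CJ}$. The right-hand side of \eqref{eq:reduced}
is therefore at most $M^5L^{CJ}\cB\le e^{C\sqrt{L\log L}}\cB$.\qed

\section{Quantitative error bounds}\label{sec:rate}

We return to the setting of Sections~\ref{sec:prelim} and~\ref{sec:scheme}.
Put
\begin{equation}\label{eq:scales}
L=\log\frac1{\dt},\qquad
\varepsilon=\sqrt{\dt}\,e^{c_*\sqrt{L\log L}}+\frac h{\sqrt{\dt}},\qquad
\delta=\frac\varepsilon L,\qquad m=\lceil L^2\rceil .
\end{equation}
The constant $c_*$ is chosen last, and no other constant depends on it.
Throughout, $\dt$ and $h^2/\dt$ are sufficiently small. We repeatedly use
$h^2\le\dt\,\varepsilon^2$ and $C\varrho\le d/\varepsilon+C'\varepsilon$.

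\subsection{Subsolutions with frozen coefficients}

We absorb the discount into the source by setting
$\tilde f(z,a)=f^a(z)-r^a(z)u(z)$. This function is $\varrho$-Lipschitz. For
$\alpha=(a,z_0)\in\mathcal A:=A\times\Qc$, let $\sigma^\alpha=\sigma^a(z_0)$
and $\mu^\alpha=\mu^a(z_0)$. Define $\cL^\alpha$ by \eqref{eq:L}, and put
\begin{gather*}
\cL_{\dt}^\alpha v(t,x)=
\frac{\E\,v(t+\dt,x+\dt\,\mu^\alpha+\sqrt{\dt}\,\sigma^\alpha Z)-v(t,x)}{\dt},
\qquad\cE^\alpha=\cL_{\dt}^\alpha-\cL^\alpha,\\
f_0^\alpha(z)=\tilde f(z_0,a)
+C_*\Bigl(\varepsilon+\frac{\pi(z-z_0)}\varepsilon\Bigr),\qquad
\pi(t,x)=|t|+\frac{|x|^2}{1+|x|^2}.
\end{gather*}
Unless stated otherwise, inequalities involving these operators hold on
$\R^{1+N}$, in the sense of distributions, for all $\alpha\in\mathcal A$.

Extend $u$ by $\Phi_-$ for $x\notin\overline O$, and then constantly in time
outside $[0,T]$. The extension $\bar u$ is bounded and $\varrho$-Lipschitz.
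We use the norm
\[
\|v\|_*=\sup_{(t,x)}\frac{|v(t,x)|}{\varpi(t)},\qquad
\varpi(t)=\exp\bigl(\dist(t,[0,T])/\varepsilon^2\bigr),
\]
and write $E_h=\varepsilon+\|u-u_h\|_{\ell^\infty(G_{h,\dt})}$.

\begin{lemma}\label{lem:frozen}
\textup{(a)} If $C_*$ is large enough, there is a continuous $v$ with
$\cL^\alpha v+f_0^\alpha\ge0$ and $\|v-\bar u\|_*\le C\varepsilon$.

\textup{(b)} Suppose that $u-u_h\le C'\varepsilon$ on the grid, and allow the
constants to depend on $C'$. If $C_*$ is large enough, there is a continuous
$v$ with $\cL_{\dt}^\alpha v+f_0^\alpha\ge0$ and $\|v-\bar u\|_*\le CE_h$.
For all $z\in\R^{1+N}$, $z'\in G_{h,\dt}$, and $z''\in\Qc\setminus Q_T$, it
satisfies
\begin{equation}\label{eq:pin}
u_h(z')-C\Bigl(\varepsilon+\frac{d(z,z')}\varepsilon\Bigr)\le v(z)\le
u(z'')+C\Bigl(\varepsilon+\frac{d(z,z'')}\varepsilon\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $(U,\mathcal Z)$ be $(u,\Qc)$ in case (a) and $(u_h,G_{h,\dt})$ in case
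(b). Let $\Psi_\varepsilon$ be a mollification of $\bar u(T,\cdot)$ at scale
$\varepsilon$. With constants $\Lambda,\lambda,C_2\ge1$, define
\begin{gather*}
\omega(s)=\frac\Lambda\varepsilon e^{\lambda(T-s)},\qquad
U^\varepsilon(z)=\max_{z'=(s,y)\in\mathcal Z}\{U(z')-\omega(s)d(z,z')\},\\
\Phi_T(t,x)=\Psi_\varepsilon(x)+\frac\Lambda\varepsilon(t-T),\qquad
v=\max\{U^\varepsilon-C_2\varepsilon,\ \Phi_-,\ \Phi_T\}.
\end{gather*}
Each of the three functions in the maximum is at most
\[
\bar u+\|U-u\|_\infty+C\varepsilon+C\dist(t,[0,T])/\varepsilon .
\]
For the corresponding lower bound on $v$, use a nearest point of $\mathcal Z$
if $x\in\overline O$, and use $\Phi_-$ otherwise. This proves the bounds in
$\|\cdot\|_*$. The first inequality in \eqref{eq:pin} holds by definition.
The second follows because \eqref{eq:bdry} gives
$u_h(z')\le u(z'')+C\varrho(z',z'')$.

We verify the inequality in (b) pointwise, and the one in (a) in the
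viscosity sense. For linear operators with constant coefficients and a
continuous source, viscosity subsolutions are distributional subsolutions
\cite{Ishii}. Fix $\alpha=(a,z_0)$ and $z=(t,x)$, and abbreviate
$\pi=\pi(z-z_0)$. It suffices to treat a function that attains the maximum
defining $v(z)$.

\smallskip\noindent\emph{The two barriers.} Both operators applied to
$\Phi_T$ are at least $(\Lambda-C)/\varepsilon$. This fixes $\Lambda$. If
$v(z)=\Phi_-(z)$, testing $U^\varepsilon$ at the point of $\mathcal Z$
nearest to $z_0$ gives
$(u-\Phi_-)(z_0)\le C(\varepsilon+d(z,z_0)/\varepsilon)$. The left side is
bounded, so $d$ may be replaced by $\pi$. Hence
\[
\cL^\alpha\Phi_-(z_0)+\tilde f(z_0,a)
=\bigl(F^a[\Phi_-]-r^a(u-\Phi_-)\bigr)(z_0)
\ge2-C(\varepsilon+\pi/\varepsilon).
\]
Since $\Phi_-\in C^{2,\gamma}$, both $\cL^\alpha\Phi_-(z)$ and
$\cL_{\dt}^\alpha\Phi_-(z)$ differ from $\cL^\alpha\Phi_-(z_0)$ by at most
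$1+C\pi$. This proves the inequality for large $C_*$.

\smallskip\noindent\emph{The sup-convolution.} Let $z'=(s,y)$ be a maximizer.
If $s=T$, then $U^\varepsilon(z)\le\Phi_T(z)+C\varepsilon$. If
$\dist(y,\partial O)\le B_0\sqrt{\dt}$, then
$U^\varepsilon(z)\le\Phi_-(z)+C\varepsilon$. A large $C_2$ excludes both
cases. We show that the relevant operator at $z$ is at least
\begin{equation}\label{eq:target}
-\tilde f(z',a)
+\omega\bigl[(\lambda-C_3)d(z,z')-C_3\varrho(z',z_0)^2\bigr]-C\varepsilon,
\end{equation}
where $\omega$ is $\omega(s)$ in (a) and $\omega(s+\dt)$ in (b), and $C_3$
does not depend on $\lambda$. Since $O$ is bounded,
$\varrho(z',z_0)^2\le C(d(z,z')+\pi)$. Also
$|\tilde f(z',a)-\tilde f(z_0,a)|\le\omega\varrho(z',z_0)^2+C\varepsilon$.
Thus \eqref{eq:target} finishes the proof, once $\lambda$ and then $C_*$ are
large.

In case (a), let $\varphi$ touch $U^\varepsilon$ from above at $z$. Then
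$D\varphi(z)=-2\omega(x-y)$ and $H:=D^2\varphi(z)\ge-2\omega\Id$. Put
$B=4\omega(H+4\omega\Id)^{-1}$ and $x'=x+B(y'-y)$. The function
\[
(s',y')\longmapsto\varphi(s'+t-s,x')+\omega(s')\bigl(|x'-y'|^2+|t-s|\bigr)
\]
touches $u$ from above at $z'$. At that point its time derivative is
$\partial_t\varphi(z)-\lambda\omega d(z,z')$, its gradient is $D\varphi(z)$,
and its Hessian is $H'=BHB+2\omega(B-\Id)^2$. The vector $B\xi'$ minimizes
$\xi\mapsto\xi^\top H\xi+4\omega|\xi-\xi'|^2$. Therefore
\[
\xi'^\top H'\xi'\le\xi^\top H\xi+4\omega|\xi-\xi'|^2
\qquad\text{for all }\xi,\xi'.
\]
Apply this to the columns of $\sigma^a(z')$ and $\sigma^\alpha$. The
subsolution inequality for $u$ and the Lipschitz bounds for $\sigma$ and
$\mu$ give \eqref{eq:target}.

In case (b), let $X=x+\dt\,\mu^\alpha+\sqrt{\dt}\,\sigma^\alpha Z$ and
$Y_0=y+\dt\,\mu^a(z')+\sqrt{\dt}\,\sigma^a(z')Z$. Given $Z$, choose a vertex
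$Y$ with the probabilities $\psi_i(p_h(Y_0))$. Then $|Y-Y_0|\le Ch$ and
$|\E[Y-Y_0\mid Z]|\le Ch^2$, so
\[
\E|X-Y|^2\le|x-y|^2
+C\dt\bigl(|x-y|^2+\varrho(z',z_0)^2+\varepsilon^2\bigr).
\]
From \eqref{eq:scheme}, \eqref{eq:row}, $r\ge0$, and
$u_h\ge u-C'\varepsilon$, we get
\[
\E\,u_h(s+\dt,Y)\ge u_h(z')-\dt\,\tilde f(z',a)-C\dt\,\varepsilon .
\]
Test $U^\varepsilon(t+\dt,X)$ at $(s+\dt,Y)$ and use
$\omega(s)\ge(1+\lambda\dt)\omega(s+\dt)$. This gives \eqref{eq:target}.
\end{proof}

\subsection{Mollification and correction of the consistency error}

Let $\cK$ be convolution with the probability density proportional to
$\exp(-\sqrt{1+t^2/\delta^4+|x|^2/\delta^2})$. The derivative
$\partial_t^qD^k$ of this density is bounded by $C_{q,k}\delta^{-2q-k}$ times
the density itself. Put $f_k^\alpha=\cK^kf_0^\alpha$. The kernel is even and
$m\delta^2\le2\varepsilon^2$. Hence, for $k\le m+1$,
\begin{equation}\label{eq:K}
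\begin{gathered}
\|\cK v\|_*\le(1+CL^{-2})\|v\|_*,\qquad
\bigl(\cK^kd(\cdot,z)\bigr)(z)\le C\varepsilon^2,\\
\|\cK^k\bar u-\bar u\|_\infty\le C\varepsilon,\qquad
f_k^\alpha\le f_0^\alpha+C\varepsilon .
\end{gathered}
\end{equation}
In particular, these powers $\cK^k$ are uniformly bounded for $\|\cdot\|_*$.

Write $\mathcal D=\partial_t+\mu^\alpha\cdot D$ and
$\Delta_\alpha=\tr(\sigma^\alpha(\sigma^\alpha)^\top D^2)$. Expand a smooth
function $w$ about $(t+\dt,x+\dt\,\mu^\alpha)$. Using the symmetry of $Z$ and
the identity
$\mathcal D^2=(\mathcal D-\frac12\Delta_\alpha)\cL^\alpha+\frac14\Delta_\alpha^2$,
we find
\begin{equation}\label{eq:taylor}
|\cE^\alpha w(t,x)|\le C\dt\,\sup\Bigl(
\max_{|\xi|\le1}|(\sigma^\alpha\xi\cdot D)^4w|
+|\mathcal D\cL^\alpha w|+|\Delta_\alpha\cL^\alpha w|\Bigr).
\end{equation}
The supremum is over times in $[t,t+\dt]$ and points within $C\sqrt{\dt}$ of
$x$. If $E\ge\varepsilon$ and $\|v-\bar u\|_*\le E$, then
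\begin{equation}\label{eq:crude}
|\partial_t^qD^k\cK v|\le C_{q,k}E\delta^{-2q-k}\varpi\quad(q+k\ge1),\qquad
|\cE^\alpha\cK v|\le C\dt\,E\delta^{-4}\varpi .
\end{equation}

\begin{lemma}[Corrector]\label{lem:corr}
Let $c_*$ be large enough, $0\le k\le m$, and $E\ge\varepsilon$. Suppose that
$v$ is continuous, $\|v-\bar u\|_*\le E$, and
$\cL^\alpha v+f_k^\alpha\ge0$. Then there is a continuous $\phi$ with
$\|\phi\|_*\le L^{-3}E$ and
\[
\cL^\alpha(\cK v+\phi)+f_{k+1}^\alpha\ge4|\cE^\alpha\cK v| .
\]
\end{lemma}

\begin{proof}
Put $w=\cK v$ and $g^\alpha=\cL^\alpha w+f_{k+1}^\alpha$. The function
$g^\alpha$ is the image under $\cK$ of a nonnegative measure, so
$|\partial_t^qD^jg^\alpha|\le C_{q,j}\delta^{-2q-j}g^\alpha$. The time
derivative of $f_{k+1}^\alpha$ and its spatial derivatives of orders one to
four are $O(1/\varepsilon)$.

Fix $t_0\in[0,T)$ and let $\bar\sigma=1+\|\sigma\|_\infty$. Rescale by
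\[
V(s,y)=E^{-1}w(t_0+\delta^2s,\bar\sigma\delta y),\qquad
S=(T-t_0)/\delta^2\le e^L .
\]
Rescale $g^\alpha$ and $f_{k+1}^\alpha$ in the same variables, with the
factor $\delta^2/E$. By \eqref{eq:crude} and the preceding bounds,
\eqref{eq:H1} and \eqref{eq:H2} hold with a fixed $C_0$. For example, the
rescaled $D^2f$ is at most $C\delta^4/(\varepsilon E)\le C/(1+S)$.

In \eqref{eq:taylor}, the last two terms are at most
$C(\delta^{-2}g^\alpha(t,x)+1/\varepsilon)$. The first is covered by
Theorem~\ref{thm:key}, because $\sqrt{\dt}/\delta\to0$. Thus, for every
controlled diffusion starting at time $t_0$ and every stopping time
$\vartheta\in[t_0,T]$,
\begin{equation}\label{eq:price}
\E\int_{t_0}^\vartheta4|\cE^{\alpha_t}w|(t,X_t)\,dt\le
\kappa\Bigl(E+\E\int_{t_0}^\vartheta g^{\alpha_t}(t,X_t)\,dt\Bigr),\qquad
\kappa=\frac{C\dt}{\delta^2}e^{C\sqrt{L\log L}} .
\end{equation}
By \eqref{eq:scales}, we have $\kappa\le L^{-6}$ when $c_*$ is large.

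Consider the problem of control and stopping
\[
\phi_0(t,x)=\inf_{\alpha_\cdot,\,\vartheta\ge t}\E\int_t^\vartheta
1_{[0,T]}(s)\bigl(g^{\alpha_s}-4|\cE^{\alpha_s}w|\bigr)(s,X_s)\,ds,
\qquad X_t=x .
\]
Immediate stopping and \eqref{eq:price} give $-\kappa E\le\phi_0\le0$. The
running cost is bounded, continuous in $\alpha$, and uniformly Lipschitz in
$x$. By Bellman's principle \cite[Section~3.1]{K80}, $\phi_0$ is continuous,
and $\phi_0(s,X_s)$ plus the accumulated cost is a submartingale under every
control. Taking constant controls yields
\[
\cL^\alpha\phi_0+1_{[0,T]}\bigl(g^\alpha-4|\cE^\alpha w|\bigr)\ge0 .
\]
To cover the remaining times, use \eqref{eq:crude} and set
\[
\phi=\phi_0+C\dt\,E\delta^{-4}\int_0^t1_{\R\setminus[0,T]}(s)\varpi(s)\,ds .
\]
The added term has norm at most
$C\dt\,E\delta^{-4}\varepsilon^2\le C\kappa L^2E$, so
$\|\phi\|_*\le L^{-3}E$.
\end{proof}

\begin{proposition}[Transfer of subsolutions]\label{prop:transfer}
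Let $v$ be continuous.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\cL^\alpha v+f_0^\alpha\ge0$ and $\|v-\bar u\|_*\le C\varepsilon$,
there is a continuous $w$ with $\|w-\bar u\|_*\le C\varepsilon$ and
$\cL_{\dt}^\alpha w+f_{m+1}^\alpha\ge-\varepsilon$ on $[0,T]\times\R^N$.
\item If $\cL_{\dt}^\alpha v+f_0^\alpha\ge0$ and $\|v-\bar u\|_*\le E$, where
$E\ge\varepsilon$, there is a continuous $\psi$ with
$\|\psi\|_*\le CL^{-3}E$ and $\cL^\alpha(\cK^mv+\psi)+f_m^\alpha\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $v_0=v$ and $v_{k+1}=\cK v_k+\phi_k$, with $\phi_k$ from
Lemma~\ref{lem:corr}. By \eqref{eq:K} and $mL^{-3}\to0$, induction gives
$\|v_k-\bar u\|_*\le C\varepsilon$ for $k\le m$. The functions
$w_k=\cK^{m+1-k}v_k$ satisfy
\[
\cL^\alpha w_0+f_{m+1}^\alpha\ge0,\qquad
\cL^\alpha w_{k+1}+f_{m+1}^\alpha\ge4|\cE^\alpha w_k|\quad(k<m).
\]
Let $w$ be the convex combination of $w_0,\dots,w_m$ with weights
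proportional to $2^{-k}$. The residual of each term absorbs the consistency
error of the preceding one. Hence
$\cL_{\dt}^\alpha w+f_{m+1}^\alpha\ge-2^{-m}|\cE^\alpha w_m|$. By
\eqref{eq:crude}, this is at least $-\varepsilon$ on $[0,T]\times\R^N$.

(b) Now put $w_k=\cK^kv$. For $k\ge1$, we have
$\cL^\alpha w_k+f_k^\alpha\ge-|\cE^\alpha w_k|$. We construct $\psi_k$ such
that
\begin{equation}\label{eq:induct}
\cL^\alpha(w_k+\psi_k)+f_k^\alpha\ge|\cE^\alpha w_k| .
\end{equation}
By \eqref{eq:crude}, we can start with
$\psi_1=C\dt\,E\delta^{-4}\int_0^t\varpi$, whose norm is at most $CE$. Given
$\psi_k$, both $v'=w_k+\psi_k$ and $v''=w_k+\psi_k/2$ satisfy the hypothesis
of Lemma~\ref{lem:corr}, with $CE+\|\psi_k\|_*$ in place of $E$. Let $\phi'$
and $\phi''$ be their correctors. Since $w_k=2v''-v'$,
\[
|\cE^\alpha w_{k+1}|\le2|\cE^\alpha\cK v'|+2|\cE^\alpha\cK v''| .
\]
Averaging the two conclusions of the lemma gives \eqref{eq:induct} for $k+1$,
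with $\psi_{k+1}=\frac34\cK\psi_k+\frac12(\phi'+\phi'')$. For large $L$,
\[
\|\psi_{k+1}\|_*\le\tfrac78\|\psi_k\|_*+CL^{-3}E,
\]
so $\psi=\psi_m$ has the required properties.
\end{proof}

\subsection{Comparison and the global estimate}

\begin{theorem}[Error bound for the stopped scheme]\label{thm:main}
Suppose that Assumption~\ref{ass} and \textup{(G1)--(G4)} hold, and fix a
cubature as in Section~\ref{sec:scheme}. Let $u$ solve \eqref{eq:hjb} and let
$u_h$ solve \eqref{eq:scheme}. There are constants $C$ and $c_*$, independent
of $h$ and $\dt$, such that, whenever $\dt$ and $h^2/\dt$ are sufficiently
small,
\[
\|u-u_h\|_{\ell^\infty(G_{h,\dt})}\le
C\Bigl(\sqrt{\dt}\,e^{c_*\sqrt{L\log L}}+\frac h{\sqrt{\dt}}\Bigr),\qquad
L=\log\frac1{\dt}.
\]
In particular, if $\dt\asymp h$, the error is $O(h^\kappa)$ for every
$\kappa<1/2$.
\end{theorem}

\begin{proof}
\emph{The bound for $u-u_h$.} Take $w$ from Lemma~\ref{lem:frozen}(a) and
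Proposition~\ref{prop:transfer}(a), and mollify it in space at scale
$\varepsilon$. On $[0,T]\times\R^N$, the result, still denoted by $w$,
satisfies
\[
|w-\bar u|\le C\varepsilon,\qquad|Dw|\le C,\qquad|D^2w|\le C/\varepsilon .
\]
At a grid point $z$, choose $\alpha=(a,z)$. By \eqref{eq:K},
$\cL_{\dt}^\alpha w(z)+\tilde f(z,a)\ge-C\varepsilon$.

Let $z=(t_n,x_i)$ with $t_n<T$ and $\dist(x_i,\partial O)>B_0\sqrt{\dt}$. The
cubature average $\bar w=w(z)+\dt\,\cL_{\dt}^\alpha w(z)$ lies within
$C\varepsilon$ of $u(z)$. Hence \eqref{eq:row} and \eqref{eq:interp} give,
for every $a$,
\[
S_{n,i}^a[w(t_{n+1},\cdot)]\ge
\bar w+\dt\,\tilde f(z,a)-C\dt\,\varepsilon-Ch^2/\varepsilon
\ge w(z)-C\dt\,\varepsilon .
\]
At all other nodes, \eqref{eq:bdry} gives $w-u_h\le C\varepsilon$. The
weights in \eqref{eq:row} are nonnegative with sum at most one. Therefore
$e_n=\max_i(w(t_n,x_i)-u_{h,i}^n)^+$ satisfies
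$e_n\le\max\{C\varepsilon,e_{n+1}+C\dt\,\varepsilon\}$. Backward induction
proves $u-u_h\le C\varepsilon$.

\smallskip\noindent\emph{The bound for $u_h-u$.}
Lemma~\ref{lem:frozen}(b) is now available, with a possibly larger $C_*$. We
fix $c_*$ large enough for both values of $C_*$. Take $v$ from that lemma and
$\psi$ from Proposition~\ref{prop:transfer}(b), and put
$w=\cK(\cK^mv+\psi)$. This function is smooth, and by \eqref{eq:K},
\begin{equation}\label{eq:last}
\cL^{(a,z)}w(z)+\tilde f(z,a)\ge-C_4\varepsilon\qquad(z\in\Qc,\ a\in A).
\end{equation}
Let $E'=\varepsilon+L^{-3}E_h$. By \eqref{eq:pin} and \eqref{eq:K},
\[
w\ge u_h-CE'\ \text{ on }G_{h,\dt},\qquad
w\le u+CE'\ \text{ on }\Qc\setminus Q_T .
\]
Suppose that $w-u-2C_4\varepsilon(T-t)$ attains its maximum over $\Qc$ in
$Q_T$. Then, up to an additive constant, $w-2C_4\varepsilon(T-t)$ touches $u$
from below. By \eqref{eq:last}, this test function has
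$\inf_aF^a\ge C_4\varepsilon>0$ at the contact point, which is impossible.
The maximum is therefore attained outside $Q_T$, and $u_h-u\le CE'$.

Together, the two bounds give $E_h\le C\varepsilon+CL^{-3}E_h$. For large
$L$, this implies $E_h\le C\varepsilon$.
\end{proof}

\section{Sharpness of the exponents}\label{sec:sharp}

Let $O$ be the unit disk and $T=1/32$. Take a single control with
\[
\sigma=(1,0)^\top,\qquad\mu=0,\qquad r=f=u_\partial=0,\qquad
\Psi(x)=|x_2|(1+|x_1|)\varphi(x),
\]
where $0\le\varphi\in C_c^\infty(O)$ equals one on $[-\frac12,\frac12]^2$.
Assumption~\ref{ass} holds with $G=0$ and with $\zeta=1-|x|^2$ near
$\overline O$. We use the cubature $Z=\pm1$.

For an odd integer $n$, put $k=\sqrt{\dt}/n$. In $[-\frac12,\frac12]^2$, use
the triangular lattice with vertices $(ik,(j+i/2)k)$, $i,j\in\mathbb Z$, in
which vertically adjacent vertices are joined by an edge. Complete it to a
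quasi-uniform triangulation of an inscribed polygon satisfying (G1)--(G4),
with $p_h$ the nearest-point projection. Then $h\asymp k$.

\begin{proposition}\label{prop:sharp}
For this problem and these meshes, with $\dt$ small and $n$ large,
\[
\|u-u_h\|_{\ell^\infty(G_{h,\dt})}\ge
c\Bigl(\sqrt{\dt}+\frac h{\sqrt{\dt}}\Bigr)\ge2c\sqrt h .
\]
\end{proposition}

\begin{proof}
The exact solution solves the heat equation on each horizontal chord. At a
vertex $(0,x_2)$ with $\frac18\le x_2\le\frac14$ and at time $T-\dt$,
\[
u_h=x_2\bigl(1+\sqrt{\dt}\bigr),\qquad
u=x_2\bigl(1+\sqrt{2\dt/\pi}\bigr)+O(\dt).
\]
This gives the first term.

For the second, note that $u=0$ on the chord $x_2=0$. Since $n$ is odd, each
branch from a vertex in $[-\frac14,\frac14]^2$ ends at the midpoint of a
vertical edge. In this square the scheme is therefore the backward equation
of two independent simple random walks $X^1$ and $X^2$, with steps
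$\sqrt{\dt}$ and $k/2$. Start them at the origin at time zero, and let
$\Omega_i$ be the event that $|X^i|\le\frac14$ up to time $T$. As $u_h\ge0$,
\[
u_h(0,0)\ge\mathbb P(\Omega_1)\,\E\bigl[|X_T^2|1_{\Omega_2}\bigr].
\]
Let $s^2=Tk^2/(4\dt)$ be the variance of $X_T^2$. Kolmogorov's inequality
gives $\mathbb P(\Omega_1)\ge\frac12$ and $\mathbb P(\Omega_2^c)\le16s^2$.
The bound $\E|X_T^2|^4\le3s^4$ and H\"older's inequality give
$\E|X_T^2|\ge s/\sqrt3$. Thus
$u_h(0,0)\ge\frac12(s/\sqrt3-4s^2)\ge ch/\sqrt{\dt}$ for large $n$.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{ass} and (G1)--(G4), the boundary-stopped cubature
scheme converges with every order below $1/2$ in $h$ when $\dt\asymp h$. The
example shows that no choice of time step gives a higher order over this
class of problems and meshes. The interpolation term $h/\sqrt{\dt}$ is sharp.
The time term is sharp up to the factor $e^{c_*\sqrt{L\log L}}$, which comes
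from the hierarchy of windows in Section~\ref{sec:key}. We have not
determined whether this factor can be removed.

\appendix
\section{An exponential estimate for damped martingales}

\begin{lemma}\label{lem:energy}
On a bounded time interval starting at $t_0$, let $P_t$ be an adapted,
right-continuous, nonincreasing process of positive definite matrices. Let
$\lambda_t\ge0$ and $\sigma_t$ be bounded and progressively measurable, and
suppose that
\[
dx=d\mathcal M-\lambda\sigma\sigma^\top Px\,dt
\]
for a continuous local martingale $\mathcal M$. Assume that, for a constant
$q>0$,
\[
Q_t:=\int_{t_0}^t\tr\bigl(P\,d\langle\mathcal M\rangle\bigr)\le q,\qquad
\E\exp\bigl(|P_{t_0}^{1/2}x_{t_0}|^2/(2q)\bigr)\le C' .
\]
Then, for $b>0$,
\[
\mathbb P\Bigl(\sup_t\Bigl[|P_t^{1/2}x_t|^2
+2\int_{t_0}^t\lambda|\sigma^\top Px|^2\,ds\Bigr]>4qb\Bigr)
\le\sqrt2\,C'e^{-b}.
\]
\end{lemma}

\begin{proof}
By It\^o's formula and the monotonicity of $P$, the expression in square
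brackets is at most
\[
Y_t=|P_{t_0}^{1/2}x_{t_0}|^2+2\int_{t_0}^tx^\top P\,d\mathcal M+Q_t .
\]
Moreover, $d\langle Y\rangle\le4|P^{1/2}x|^2dQ\le4Y\,dQ$. The process
\[
(q+Q_t)^{-1/2}\exp\Bigl(\frac{Y_t}{2(q+Q_t)}\Bigr)
\]
has drift equal to itself times $(d\langle Y\rangle-4Y\,dQ)/(8(q+Q)^2)$. It
is therefore a nonnegative supermartingale. The maximal inequality and
$Q\le q$ give the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang, \emph{Harnack
inequality and heat kernel estimates on manifolds with curvature unbounded
below}, Bull. Sci. Math. 130 (2006), 223--233.

\bibitem{BJ} G. Barles and E. R. Jakobsen, \emph{Error bounds for monotone
approximation schemes for parabolic Hamilton--Jacobi--Bellman equations},
Math. Comp. 76 (2007), 1861--1893.

\bibitem{BS} G. Barles and P. E. Souganidis, \emph{Convergence of
approximation schemes for fully nonlinear second order equations},
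Asymptotic Anal. 4 (1991), 271--283.

\bibitem{CF} F. Camilli and M. Falcone, \emph{An approximation scheme for the
optimal control of diffusion processes}, RAIRO Mod\'el. Math. Anal. Num\'er.
29 (1995), 97--122.

\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel,
\emph{A new approach to strong convergence}, arXiv:2405.16026.

\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, \emph{User's guide
to viscosity solutions of second order partial differential equations}, Bull.
Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{DJ} K. Debrabant and E. R. Jakobsen, \emph{Semi-Lagrangian schemes
for linear and fully non-linear diffusion equations}, Math. Comp. 82 (2013),
1433--1462.

\bibitem{DK} H. Dong and N. V. Krylov, \emph{The rate of convergence of
finite-difference approximations for parabolic Bellman equations with
Lipschitz coefficients in cylindrical domains}, Appl. Math. Optim. 56 (2007),
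37--66.

\bibitem{Ishii} H. Ishii, \emph{On the equivalence of two notions of weak
solutions, viscosity solutions and distribution solutions}, Funkcial. Ekvac.
38 (1995), 101--120.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli, and C. Reisinger, \emph{Improved
order 1/4 convergence for piecewise constant policy approximation of
stochastic control problems}, arXiv:1901.01193.

\bibitem{JM} A. Javeed and J. Milz, \emph{Sampling error in time-discretized
stochastic optimal control}, arXiv:2611.31632.

\bibitem{K80} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer,
1980.

\bibitem{K00} N. V. Krylov, \emph{On the rate of convergence of
finite-difference approximations for Bellman's equations with variable
coefficients}, Probab. Theory Related Fields 117 (2000), 1--16.

\bibitem{K04} N. V. Krylov, \emph{Quasiderivatives and interior smoothness of
harmonic functions associated with degenerate diffusion processes}, Electron.
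J. Probab. 9 (2004), 615--633.

\bibitem{K05} N. V. Krylov, \emph{On the rate of convergence of
finite-difference approximations for Bellman equations with Lipschitz
coefficients}, arXiv:math/0411248.

\bibitem{K20} N. V. Krylov, \emph{On Shige Peng's central limit theorem},
arXiv:1806.11238.

\bibitem{LW} T. L. Lai and C. Z. Wei, \emph{Least squares estimates in
stochastic regression models with applications to identification and control
of dynamic systems}, Ann. Statist. 10 (1982), 154--166.

\bibitem{PR} A. Picarelli and C. Reisinger, \emph{Probabilistic error
analysis for some approximation schemes to optimal control problems},
arXiv:1810.04691.

\bibitem{PRR} A. Picarelli, C. Reisinger, and J. Rotaetxe Arto, \emph{Some
regularity and convergence results for parabolic Hamilton--Jacobi--Bellman
equations in bounded domains}, J. Differential Equations 268 (2020),
7843--7876.

\bibitem{Song} Y. Song, \emph{A Berry--Esseen bound of order
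$(1+\log n)/\sqrt n$ for Peng's central limit theorem}, arXiv:2610.15419.

\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability
Properties of Functions}, Princeton University Press, 1970.

\bibitem{XY} H. Xu and X. Yue, \emph{Error bounds for boundary-stopped
positive cubature schemes for degenerate Hamilton--Jacobi--Bellman
equations}, arXiv:2609.17186.

\bibitem{Zhou} W. Zhou, \emph{A probabilistic approach to interior regularity
of fully nonlinear degenerate elliptic equations in smooth domains},
arXiv:1112.5692.

\end{thebibliography}
\end{document}
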